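\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}[1]{\boldsymbol{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}

\title{The Limit of Greedy Hyper-Sphere Quantization:\\
A Sharp Bit Threshold for Deterministic Stateless Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hyper-sphere quantization (HSQ) reports a $d$-dimensional gradient with $O(\log d)$ bits. Its greedy version picks a codeword deterministically and keeps no state, and its guarantee requires very small gradient noise. We determine how far any encoder of this kind can relax that requirement. For smooth objectives and unbiased stochastic gradients of variance $\sigma^2$, reaching gradient norm $\epsilon$ has a sharp threshold at $\frac12\log_2(1+\sigma^2/\epsilon^2)$ bits per coordinate. Here $d\to\infty$, while the other parameters are fixed and the bounds on the initial gap and the second moment are not too small. Above the threshold, Greedy-HSQ with a suitable codebook succeeds in a number of rounds independent of $d$. Below it, every scheme whose messages are one fixed function of the gradient needs $e^{\Omega(d)}$ rounds on some convex problem, for any coordinator and any number of devices. We also give failures with exact local gradients. For every codebook of polynomial size, Greedy-HSQ on a single segment stalls on quadratics that share a minimizer and have condition number $1+O(\sqrt{\log d/d})$.
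\end{abstract}

\section{Introduction}\label{sec:intro}

In federated learning, a coordinator minimizes $f:\R^d\to\R$ using stochastic gradients computed on user devices. The devices have little bandwidth. They also take part irregularly, so it is hard for them to carry a compression error from one round to the next.

\citet{hsq} proposed \emph{hyper-sphere quantization} (HSQ) for this setting. A device sends the index of one codeword from a shared codebook, together with one scalar. \emph{Unbiased-HSQ} samples the codeword at random. \emph{Greedy-HSQ} takes the codeword best aligned with the gradient, and it performs better in their experiments. Its guarantee, however, is weaker. Suppose the squared relative error of the quantizer is at most $\alpha$ and the compressed vector has variance $\sigma^2$. Their Theorem~3 bounds the average of $\norm{\nabla f}^2$, and its leading noise term is
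\begin{equation}\label{eq:floor}
\frac{\alpha}{1-\alpha}\,\sigma^2 .
\end{equation}
For an orthonormal codebook this equals $(d-1)\sigma^2$. They drive it to zero with a growing batch size.

There are several ways in which one might hope to remove this term. The encoder could use a different partition of $\R^d$. The coordinator could poll more devices, learn the bias from past rounds, or choose its queries to probe the encoder. This leads to two questions. \emph{Can any deterministic stateless encoder, with any coordinator, beat the term \eqref{eq:floor} of a good codebook? How many bits does such an encoder need at a given noise level?}

We answer both up to lower-order terms. With $R$ bits per coordinate, good codebooks have $\alpha\approx4^{-R}$, and \eqref{eq:floor} equals $\epsilon^2$ at
\[
R^\star=\tfrac12\log_2\bigl(1+\sigma^2/\epsilon^2\bigr).
\]
At any fixed rate below $R^\star$, every deterministic stateless scheme needs exponentially many rounds (Table~\ref{tab:rounds}). In particular, the two versions of HSQ are exponentially far apart in the worst case, although their messages have the same length.

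\begin{table}[h]
\centering
\caption{Worst-case rounds to reach gradient norm $\epsilon$ as $d\to\infty$, with $\sigma,\epsilon>0$ fixed. Rows 2 and 3 assume the conditions of Corollary~\ref{cor:threshold}. Row 4 needs an initial gap of order $d^{5/2}$.}
\label{tab:rounds}
\small
\begin{tabular}{llll}
\toprule
Encoder & Bits per message & Rounds & Source\\ \midrule
Unbiased-HSQ (randomized) & $O(\log d)$ & $O(d)$ & \citet{hsq}\\
Greedy-HSQ & $Rd$, \ $R>R^\star$ & $O(1)$ & Theorem~\ref{thm:upper}\\
Any deterministic stateless & $Rd$, \ $R<R^\star$ & $e^{\Omega(d)}$ & Theorem~\ref{thm:lower}\\
Any deterministic stateless & $Rd$, \ $R<\log_2(\sigma/\epsilon)$ & no number suffices & Theorem~\ref{thm:forever}\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Contributions} First, we prove the exponential lower bound (Theorem~\ref{thm:lower}), which is our main result. It allows any Borel encoder and any adaptive coordinator, with queries anywhere in $\R^d$. It also covers noise proportional to the gradient, where the threshold for strong growth constant $\rho$ is $\frac12\log_2\rho$. Second, we give conditions under which even unlimited rounds do not help. For Greedy-HSQ with any codebook, two devices with exact local gradients are enough for this (Theorems~\ref{thm:forever} and~\ref{thm:two}). Third, for averaged updates on quadratics with a common minimizer and condition number $\kappa$, we locate the threshold at $\log_2\frac{\kappa+1}{2\sqrt\kappa}$ bits per coordinate (Theorem~\ref{thm:quad}). The matching upper bounds use standard arguments.

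\smallskip
\noindent\textbf{Notations} We write $\norm{\cdot}$ for the Euclidean norm, $\B$ for the closed unit ball of $\R^d$, $v_d$ for its volume and $\mathbb S^{d-1}$ for its boundary. Matrices are bold. The support function of a compact set $K$ is $h_K(x)=\max_{\mu\in K}\ip{\mu}{x}$. We assume $d\ge4$.

\section{Related Work}\label{sec:related}

\noindent\textbf{Biased Compression without Error Feedback} \citet{ef} gave examples on which SignSGD fails. The closest work to ours is that of \citet{biased}, who showed that averaging Top-1 gradients diverges on three quadratics with a common minimizer and condition number $69$, and who gave further examples of this type. These results concern particular compressors and a fixed update rule. \citet{ajalloeian} analyzed the error floor of SGD with biased gradients. For one device with exact gradients, \citet{limited} showed that a set of directions supports convergence exactly when it covers the sphere by caps smaller than a hemisphere. So $O(\log d)$ deterministic bits suffice without noise. \citet{dq} obtained sharp rates for quantized gradient descent when the worker remembers its errors. Error floors caused by heterogeneity also appear in Byzantine-robust learning \citep{robust}, whereas all our devices are honest.

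\smallskip
\noindent\textbf{Lower Bounds for Gradient Compression} \citet{uncertainty} and \citet{optimal} showed that $b$ bits force $\alpha\ge4^{-b/d}$, and that this is nearly attainable. \citet{vqsgd} treated unbiased vector quantizers. These are bounds on reconstructing one vector. They leave open what a coordinator can learn from many messages at points of its choice. Lower bounds for optimization itself allow randomized or stateful encoders \citep{ratq,huang,kim}, and the resulting slowdown is polynomial in $d$. We know of no earlier exponential lower bound, or sharp bit threshold, for the class of all deterministic stateless encoders.

\smallskip
\noindent\textbf{Geometric Tools} Hiding a direction from an algorithm and smoothing a maximum of linear functions are classical techniques \citep{ny,gn}. Our new ingredient is a convex set built from the encoder, on which the law of the message does not depend on the mean gradient. The volume estimate for this set is in the spirit of the centroid inequality of \citet{grunbaum}, but the cells of the encoder need not be convex.

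\section{Deterministic Stateless Compression}\label{sec:model}

\subsection{Schemes}

\begin{definition}[Deterministic stateless scheme]\label{def:scheme}
A scheme with $M$ messages, or $b=\log_2M$ bits, consists of a Borel encoder $\mathcal E:\R^d\to\{1,\dots,M\}$ and a coordinator. In round $t=1,\dots,T$, the coordinator chooses $x_t\in\R^d$ as a measurable function of all earlier messages and its own randomness. Each of $n$ devices draws an independent stochastic gradient $g(x_t)$ and sends $\mathcal E(g(x_t))$. The coordinator finally outputs one of the points $x_t$, denoted $\hat x$.
\end{definition}

The number $n$ is arbitrary. Requiring the output to be a query point costs at most one round. The restriction that matters is that the message depends on the gradient alone.

\subsection{Greedy-HSQ and Its Codebook}

Let $\M C=[c_1\ \cdots\ c_m]$ have unit columns. Greedy-HSQ selects the $c_i$ that maximizes $|\ip{c_i}{g}|$, taking the smallest index in a tie. It sends $i$ and a rounded value $\tilde u$ of the \emph{pseudo-norm} $u=\ip{c_i}{g}$. The coordinator averages the vectors $\tilde g=\tilde uc_i$ and takes a gradient step. HSQ can also be applied separately to segments of length $d'$. We use a single segment unless we say otherwise. The error of the codebook is
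\[
\alpha(\M C)=1-\min_{\norm y=1}\max_i\ip{c_i}{y}^2,
\qquad\text{so that}\qquad \norm{g-uc_i}^2\le\alpha(\M C)\norm g^2 .
\]
Known sphere coverings (Appendix~\ref{app:facts}) give, for every $\alpha\in(0,1)$, a codebook with
\begin{equation}\label{eq:cover}
\alpha(\M C)\le\alpha,\qquad \log_2m\le\tfrac d2\log_2(1/\alpha)+O(\log d).
\end{equation}
At a constant rate this codebook has exponential size, and we make no claim about encoding time.

\citet{hsq} round the pseudo-norm at random. If it is first stored as a 32-bit number, the coordinator could perform that rounding itself. Our lower bounds then apply with 32 bits counted for each pseudo-norm.

\section{Convergence Analysis}\label{sec:analysis}

We first fix the class of problems. All proofs are in the supplementary material.

\begin{assumption}[Smooth objective]\label{as:smooth}
The gradient $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.
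\end{assumption}

\begin{assumption}[Gradient noise]\label{as:noise}
For constants $\rho\ge1$, $\sigma\ge0$ and $B>0$, and for all $x$,
\[
\E g(x)=\nabla f(x),\qquad \E\norm{g(x)}^2\le\min\{B,\ \rho\norm{\nabla f(x)}^2+\sigma^2\}.
\]
\end{assumption}

\noindent\textit{Remark:} The bound $B$ is also assumed by \citet{hsq}. The case $\rho=1$ is bounded variance, and $\sigma=0$ is the strong growth condition \citep{growth}. An \emph{instance} is a pair $(f,g)$ satisfying both assumptions. For a target $\epsilon>0$ we set
\[
\Lambda=\rho+\sigma^2/\epsilon^2 .
\]

\subsection{Analysis for Greedy-HSQ}

The following version of Theorem~3 of \citet{hsq} uses a deterministic encoder with finitely many messages.

\begin{theorem}[Upper bound]\label{thm:upper}
Suppose $\gamma=(1/\Lambda-\alpha(\M C))/3>0$. Clip the pseudo-norm to magnitude $B/(\gamma\epsilon)$ and round it toward zero to a multiple of $\gamma\epsilon/4$. Greedy-HSQ then has at most $m(1+8B/(\gamma\epsilon)^2)$ messages. Run it from $x_1=0$ with step size $\gamma/L$ for $T\ge3L\Delta/(\gamma\epsilon)^2$ rounds, and output a uniformly random iterate. Then $\E\norm{\nabla f(\hat x)}^2\le\epsilon^2$ for every instance and every $n\ge1$.
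\end{theorem}

\subsection{Analysis for Arbitrary Encoders}

Every encoder has a large set of mean gradients that suitable noise makes indistinguishable. Moreover, this set is large on every side of the origin.

\begin{lemma}[Blind set]\label{lem:blind}
For every encoder with $M$ messages and every $G>0$, there are a law $\pi$ on the messages and a polytope $K\subset G\B$ with the following properties.
\begin{enumerate}
\item[(a)] For each $\mu\in K$ there is a finitely supported law $P_\mu$ on $G\B$ with mean $\mu$, under which the message has law $\pi$. It depends continuously on $\mu$.
\item[(b)] For each $x\in\R^d$, \ $\vol\{\mu\in K:\ip{\mu}{x}\ge0\}\ge\vol(G\B)/(10dM)$.
\end{enumerate}
\end{lemma}

Next, a set of large volume extends far in almost every direction.

\begin{lemma}[Random direction]\label{lem:reach}
Let $0\le\theta<\Theta<\pi/2$, and let $W\subset\B$ be a Borel set with $\vol W\ge v_d\cos^d\theta$. If $\omega$ is uniform on $\mathbb S^{d-1}$, then
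\[
\Pr\bigl[\ip{w}{\omega}\le\cos\Theta\text{ for all }w\in W\bigr]\le e^{-(d-2)(\Theta-\theta)^2/2}.
\]
\end{lemma}

Together they give our main result.

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose $B\ge\Lambda\epsilon^2$ and $L\Delta\ge2\Lambda\epsilon^2$. Put
\[
\Theta=\arccos\bigl(\Lambda^{-1/2}\bigr),\qquad \theta=\arccos\bigl((10dM)^{-1/d}\bigr),
\]
and suppose $\theta<\Theta$. For every deterministic stateless scheme with $M$ messages and $T$ rounds, there is an instance with convex $f$ on which
\[
\Pr\Bigl[\min_{t\le T}\norm{\nabla f(x_t)}<\epsilon\Bigr]\le T\,e^{-(d-2)(\Theta-\theta)^2/2}.
\]
\end{theorem}

To build the instance, we cut a cap off the blind set in a random direction $\omega$. The objective is the support function of this cap, truncated from below and smoothed. Wherever the support function is nonnegative, the gradient is large and the messages carry no information. Lemma~\ref{lem:blind}(b) ensures that any given query lies in this region with overwhelming probability, however far it is from the origin.

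\begin{corollary}[Sharp threshold]\label{cor:threshold}
Fix $L,\Delta,B,\rho,\sigma,\epsilon$ with $B>\Lambda\epsilon^2$ and $L\Delta>2\Lambda\epsilon^2$. Fix a rate $R>0$, and let
\[
R^\star=\tfrac12\log_2\bigl(\rho+\sigma^2/\epsilon^2\bigr).
\]
The following hold for all large $d$. If $R>R^\star$, Greedy-HSQ with at most $Rd$ bits achieves $\E\norm{\nabla f(\hat x)}^2\le\epsilon^2$ on all instances, in a number of rounds independent of $d$. If $R<R^\star$, every deterministic stateless scheme with at most $Rd$ bits that achieves this on all convex instances uses at least $e^{cd}$ rounds, where $c>0$ does not depend on $d$ or $n$.
\end{corollary}

The number of devices does not appear in the lower bound. The number of rounds has to appear, as the case $\sigma=0$ shows. Let a device send one bit, indicating whether $\norm g\ge\epsilon/2$. If $\norm{\nabla f}\ge\epsilon$, this event has probability at least $1/(4\rho)$ by the Paley--Zygmund inequality. If $\norm{\nabla f}\le\epsilon/(8\rho)$, it has probability at most $1/(16\rho)$ by Markov's inequality. Exhaustive search therefore succeeds with a single bit. When $\sigma>0$, part of the error survives even exhaustive search.

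\begin{theorem}[Unlimited rounds]\label{thm:forever}
Suppose $B\ge\sigma^2>0$ and $L\Delta\ge8d^{5/2}\sigma^2$. For every deterministic stateless scheme with $M$ messages and any number of rounds, there is an instance with convex $f$ on which $\norm{\nabla f(\hat x)}\ge\sigma(10dM)^{-1/d}$ with probability at least $1/2$.
\end{theorem}

\subsection{Typical Configurations}

Let $\rho=1$, so that $\tan\Theta=\sigma/\epsilon$, and let $B$ and $\Delta$ be as in Theorem~\ref{thm:lower}. Suppose a scheme visits a point with $\norm{\nabla f}<\epsilon$ with probability at least $1/2$ on every convex instance. Since $\cos\theta\le e^{-\theta^2/2}$ on $[0,\pi/2]$, the theorem forces
\[
\arctan\frac\sigma\epsilon\le\sqrt{\frac{2\ln(10dM)}{d}}+\sqrt{\frac{2\ln(2T)}{d-2}} .
\]
We consider the three communication budgets of \citet{hsq}.

\smallskip
\noindent\textbf{Extreme Compression} With $O(\log d)$ bits and polynomially many rounds, $\epsilon^2=\Omega(\sigma^2d/\log d)$. Theorem~\ref{thm:upper} and \eqref{eq:cover}, with $\alpha=1-2\ln d/d$, reach $\epsilon^2=\sigma^2d/\ln d$ within such a budget when $B/\epsilon^2$ and $L\Delta/\epsilon^2$ are polynomial in $d$. So the term $(d-1)\sigma^2$ of the orthonormal codebook can be improved by a factor of order $\log d$, and no more.

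\smallskip
\noindent\textbf{Compact Compression} With $O(\sqrt d\log d)$ bits and up to $2^{\sqrt d}$ rounds, $\epsilon^2=\Omega(\sigma^2\sqrt d/\log d)$.

\smallskip
\noindent\textbf{High Precision} With $Rd$ bits and subexponentially many rounds, Corollary~\ref{cor:threshold} places the limit at $\epsilon^2=\sigma^2/(4^R-1)$. At one bit per coordinate this is $\sigma^2/3$.

\subsection{Analysis for Exact Local Gradients}

The noise in Theorems~\ref{thm:lower} and~\ref{thm:forever} is unbiased and bounded, but we do not claim that it is a minibatch average or that it comes from smooth sample losses. We now let each device compress the exact gradient of its own smooth convex loss. The only noise is then the disagreement between devices, which no batch size can reduce.

\begin{theorem}[Two devices]\label{thm:two}
Consider Greedy-HSQ with segment length $d'\ge2$, any codebook of $m$ codewords, and exact pseudo-norms. Fix $L,\sigma>0$ and any coordinator, with any number of rounds. There are $L$-smooth convex losses $f_+$ and $f_-$ whose average $f$ has a minimizer, such that $\norm{\nabla f_\pm-\nabla f}=\sigma$ everywhere and, with probability at least $1/2$,
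\[
\norm{\nabla f(\hat x)}^2\ge\frac{\sigma^2}{(m\sqrt{d'})^{2/(d'-1)}-1}.
\]
Each device sends the same message at every point, and the averaged update is zero everywhere.
\end{theorem}

For the configuration $d'=m=256$ tested by \citet{hsq}, the bound exceeds $14\sigma^2$ for every codebook.

Finally, we consider a very benign class. A \emph{$\kappa$-quadratic problem} has losses $f_j(x)=\frac12x^T\M A_jx$ with symmetric $\M I\preceq\M A_j\preceq\kappa\M I$, and weights $w_j>0$ summing to one. All devices have the minimizer $0$. A compressor $Q$ gives the update $x\mapsto x-\eta\sum_jw_jQ(\M A_jx)$.

\begin{theorem}[Common minimizer]\label{thm:quad}
Let $\kappa>1$ and $\Lambda_\kappa=(\kappa+1)^2/(4\kappa)$.
\begin{enumerate}
\item[(a)] If $\alpha(\M C)\Lambda_\kappa<1$, Greedy-HSQ with exact pseudo-norm and $\eta=1/\kappa$ converges linearly on every $\kappa$-quadratic problem.
\item[(b)] Let $Q(g)=u(g)c_{i(g)}$, where $c_1,\dots,c_M$ are unit vectors, $i(\cdot)$ is Borel, $u(g)\ge0$ is arbitrary, and $\ip{c_{i(g)}}{g}\ge0$ for all $g$. If
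\[
\arccos\bigl(\Lambda_\kappa^{-1/2}\bigr)>\arccos\bigl((2M)^{-1/d}\bigr)+\sqrt{\frac{2\ln(2d+2)}{d-2}},
\]
then some $\kappa$-quadratic problem with at most $d+1$ devices has a point $x\ne0$ that the update fixes for every step size.
\end{enumerate}
\end{theorem}

By \eqref{eq:cover}, for fixed $\kappa$ and $d\to\infty$ the two parts meet at $\frac12\log_2\Lambda_\kappa=\log_2\frac{\kappa+1}{2\sqrt\kappa}$ index bits per coordinate. Part (b) covers Greedy-HSQ with exact pseudo-norm, using the $M=2m$ signed codewords. Since $\arccos(\Lambda_\kappa^{-1/2})=\arcsin\frac{\kappa-1}{\kappa+1}$, every codebook of polynomial size stalls already at $\kappa=1+O(\sqrt{\log d/d})$.

\section{Conclusions}

The noise term in the guarantee for Greedy-HSQ is the price of encoding by a fixed function of the gradient. With a covering codebook, Greedy-HSQ attains the asymptotically optimal rate among such encoders, and any smaller rate costs exponentially many rounds in the worst case. To do better, a device must use something besides its current gradient, such as random bits, the round number or memory. We do not know the exact exponent below the threshold. We also do not know whether Theorem~\ref{thm:lower} extends to strongly convex objectives or to minibatch noise.

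\begin{thebibliography}{22}\small

\bibitem[Ajalloeian and Stich(2020)]{ajalloeian}
A.~Ajalloeian and S.~U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

\bibitem[Albasyoni et~al.(2020)]{optimal}
A.~Albasyoni, M.~Safaryan, L.~Condat, and P.~Richt\'arik. Optimal gradient compression for distributed and federated learning. arXiv:2010.03246, 2020.

\bibitem[Allouah et~al.(2023)]{robust}
Y.~Allouah, R.~Guerraoui, N.~Gupta, R.~Pinot, and G.~Rizk. Robust distributed learning: Tight error bounds and breakdown point under data heterogeneity. In \emph{NeurIPS}, 2023.

\bibitem[Beznosikov et~al.(2020)]{biased}
A.~Beznosikov, S.~Horv\'ath, P.~Richt\'arik, and M.~Safaryan. On biased compression for distributed learning. arXiv:2002.12410, 2020.

\bibitem[B\"or\"oczky and Wintsche(2003)]{bw}
K.~B\"or\"oczky, Jr. and G.~Wintsche. Covering the sphere by equal spherical balls. In \emph{Discrete and Computational Geometry}, pp.~235--251. Springer, 2003.

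\bibitem[Dai et~al.(2019)]{hsq}
X.~Dai, X.~Yan, K.~Zhou, H.~Yang, K.~K.~W. Ng, J.~Cheng, and Y.~Fan. Hyper-sphere quantization: Communication-efficient SGD for federated learning. arXiv:1911.04655, 2019.

\bibitem[Gandikota et~al.(2019)]{vqsgd}
V.~Gandikota, D.~Kane, R.~K. Maity, and A.~Mazumdar. vqSGD: Vector quantized stochastic gradient descent. arXiv:1911.07971, 2019.

\bibitem[Gr\"unbaum(1960)]{grunbaum}
B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.}, 10:1257--1261, 1960.

\bibitem[Guzm\'an and Nemirovski(2015)]{gn}
C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 31:1--14, 2015.

\bibitem[Huang et~al.(2022)]{huang}
X.~Huang, Y.~Chen, W.~Yin, and K.~Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. In \emph{NeurIPS}, 2022.

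\bibitem[Karimireddy et~al.(2019)]{ef}
S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich, and M.~Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. In \emph{ICML}, 2019.

\bibitem[Kim(2026)]{kim}
M.~Kim. Information-theoretic lower bounds for bit-constrained stochastic optimization via a reduction to compressed Gaussian mean estimation. arXiv:2606.00703, 2026.

\bibitem[Ledoux(2001)]{ledoux}
M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.

\bibitem[Lin et~al.(2020)]{dq}
C.-Y. Lin, V.~Kostina, and B.~Hassibi. Differentially quantized gradient methods. arXiv:2002.02508, 2020.

\bibitem[Magn\'usson et~al.(2016)]{limited}
S.~Magn\'usson, C.~Enyioha, N.~Li, C.~Fischione, and V.~Tarokh. Convergence of limited communications gradient methods. arXiv:1603.00316, 2016.

\bibitem[Mayekar and Tyagi(2020)]{ratq}
P.~Mayekar and H.~Tyagi. RATQ: A universal fixed-length quantizer for stochastic optimization. In \emph{AISTATS}, 2020.

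\bibitem[Nemirovski and Yudin(1983)]{ny}
A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Safaryan et~al.(2022)]{uncertainty}
M.~Safaryan, E.~Shulgin, and P.~Richt\'arik. Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor. \emph{Information and Inference}, 11, 2022.

\bibitem[Schneider(2014)]{schneider}
R.~Schneider. \emph{Convex Bodies: The Brunn--Minkowski Theory}. Cambridge University Press, 2nd edition, 2014.

\bibitem[Vaswani et~al.(2019)]{growth}
S.~Vaswani, F.~Bach, and M.~Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. In \emph{AISTATS}, 2019.

\end{thebibliography}

\appendix
\section*{Supplementary Material}

\section{Standard Facts}\label{app:facts}

We use three inequalities for compact convex sets in $\R^k$ \citep{schneider}.
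\begin{itemize}
\item \emph{Brunn--Minkowski:} $\vol(\sum_i\pi_iD_i)^{1/k}\ge\sum_i\pi_i\vol(D_i)^{1/k}$ for $\pi_i\ge0$.
\item \emph{Urysohn:} $\E h_D(\omega)\ge(\vol D/v_k)^{1/k}$ for $\omega$ uniform on the unit sphere.
\item \emph{Isodiametric:} $\operatorname{diam}D\ge2(\vol D/v_k)^{1/k}$.
\end{itemize}
We also use $\sqrt{2\pi/(k+1)}\le v_k/v_{k-1}\le\sqrt{2\pi/k}$.

\smallskip
\noindent\textbf{Concentration} If $\psi$ is 1-Lipschitz for the geodesic distance on $\mathbb S^{d-1}$, then $\Pr[\psi\ge\E\psi+s]\le e^{-(d-2)s^2/2}$ for $s\ge0$ \citep{ledoux}.

\smallskip
\noindent\textbf{Coverings} For $d\ge4$ and $0<\phi<\pi/2$, the sphere $\mathbb S^{d-1}$ can be covered by caps of angular radius $\phi$ whose normalized areas sum to $O(d\log d)$, uniformly in $\phi$ \citep{bw}. Projecting a cap onto its base shows that its normalized area is at least $v_{d-1}\sin^{d-1}\phi/(dv_d)\ge\sin^{d-1}\phi/\sqrt{2\pi d}$. Taking $\sin^2\phi=\alpha$ and using the centers as codewords gives \eqref{eq:cover}.

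\smallskip
\noindent\textbf{Moreau envelope} Let $F:\R^d\to\R$ be convex, and let $f(x)=\min_y\{F(y)+\frac L2\norm{x-y}^2\}$. Then $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $\inf F\le f\le F$. At the minimizing $y$ we have $\nabla f(x)=L(x-y)\in\partial F(y)$.

\section{Proof for Greedy-HSQ}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The count of messages follows from the clipping level and the grid spacing. Write $\alpha=\alpha(\M C)$. Fix an iterate $x$, and put $\mu=\nabla f(x)$, $S=\E\norm g^2$ and $U=B/(\gamma\epsilon)$. Since $(|u|-U)_+\le u^2/(4U)$ and $\E u^2\le B$, we have $\E|u-\tilde u|\le\gamma\epsilon/2$. By Cauchy--Schwarz and $\alpha+\gamma\le1$,
\[
\norm{\mu-\E\tilde g}^2\le\bigl(\sqrt{\alpha S}+\gamma\epsilon/2\bigr)^2
\le(\alpha+\gamma)\bigl(S+\gamma\epsilon^2/4\bigr)\le(\alpha+\gamma)S+\gamma\epsilon^2/4 .
\]
As $|\tilde u|\le\norm g$, the average of the decoded vectors has second moment at most $S$. Also $2\ip{\mu}{\E\tilde g}\ge\norm\mu^2-\norm{\mu-\E\tilde g}^2$. Smoothness therefore gives, for the next iterate $x^+$,
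\[
\frac{2L}{\gamma}\bigl(f(x)-\E f(x^+)\bigr)\ge2\ip{\mu}{\E\tilde g}-\gamma S
\ge\norm\mu^2-(\alpha+2\gamma)S-\gamma\epsilon^2/4 .
\]
Let $A=\E\norm{\nabla f(\hat x)}^2$. Averaging over the rounds yields
\[
\tfrac23\gamma\epsilon^2\ge\frac{2L\Delta}{\gamma T}\ge A-(\alpha+2\gamma)(\rho A+\sigma^2)-\gamma\epsilon^2/4 .
\]
Suppose $A>\epsilon^2$. Then $\rho A+\sigma^2\le\Lambda A$. Since $(\alpha+3\gamma)\Lambda=1$, the right side is at least $\gamma\Lambda A-\gamma\epsilon^2/4>\frac34\gamma\epsilon^2$, a contradiction.
\end{proof}

\section{Proofs for Arbitrary Encoders}

\begin{proof}[Proof of Lemma~\ref{lem:blind}]
Let $V=\vol(G\B)$ and $A_i=\mathcal E^{-1}(i)\cap G\B$, and put $\pi_i=\vol(A_i)/V$. We discard the cells with $\pi_i=0$. Let $z_i$ be the centroid of $A_i$, so that $\sum_i\pi_iz_i=0$. Let $D_i$ be the closed convex hull of $A_i$. Define
\[
Z=\sum_i\pi_iD_i\subset G\B,\qquad \lambda=\frac d{d+1}.
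\]

\emph{Every half of $Z$ is large.} Fix $x\ne0$. Let $a_i$ maximize $\ip{\cdot}{x}$ on $D_i$, and put $t_i=\ip{a_i-z_i}{x}$. This is positive because $A_i$ has positive volume. For $g$ uniform on $A_i$, the depth $\ip{a_i-g}{x}$ is nonnegative and has mean $t_i$. By Markov's inequality, the points of depth at most $t_i/\lambda$ make up at least a fraction $1-\lambda=1/(d+1)$ of $A_i$. The map $g\mapsto a_i+\lambda(g-a_i)$ sends these points into
\[
D_i^+=\{y\in D_i:\ip{y-z_i}{x}\ge0\}.
\]
Hence $\vol D_i^+\ge\lambda^d\pi_iV/(d+1)$. Since $\sum_i\pi_iz_i=0$, the set $\sum_i\pi_iD_i^+$ lies in $Z_x=\{\mu\in Z:\ip{\mu}{x}\ge0\}$. The Brunn--Minkowski inequality and $\sum_i\pi_i^{1+1/d}\ge M^{-1/d}$ give
\begin{equation}\label{eq:half}
\vol Z_x\ge\frac{\lambda^dV}{(d+1)M}.
\end{equation}

\emph{The polytope.} By \eqref{eq:half}, the origin is an interior point of $Z$, since otherwise some $Z_x$ would lie in a hyperplane. So the compact set $\lambda Z$ lies in the interior of $Z$, and we can choose a polytope $K$ with $\lambda Z\subset K\subset\operatorname{int}Z$. For $x\ne0$, the set in (b) contains $\lambda Z_x$. Now (b) follows from \eqref{eq:half}, $\lambda^{2d}\ge e^{-2}$ and $e^2(d+1)\le10d$. For $x=0$ the set is all of $K$, so (b) holds there too.

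\emph{The noise.} The convex set $\sum_i\pi_i\conv A_i$ has closure $Z$, so it contains $\operatorname{int}Z$. Each vertex $\mu$ of $K$ can thus be written as $\sum_i\pi_iy_i$, where $y_i$ is the mean of a finitely supported law on $A_i$. Define $P_\mu$ by drawing $i$ from $\pi$ and then drawing from that law. The mean is $\mu$, and the message is $i$. For other $\mu\in K$, mix the laws of the vertices using barycentric coordinates in a fixed triangulation of $K$ with no new vertices. This proves (a).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reach}]
Let $D$ be the closed convex hull of $W\cup\{0\}$, and let $\psi(\omega)=\arccos h_D(\omega)\in[0,\pi/2]$. For $w\in\B$, the number $\arccos\ip{w}{\omega}$ is the geodesic distance on $\mathbb S^d$ between $(w,\sqrt{1-\norm w^2})$ and $(\omega,0)$. So $\psi$ is a minimum of 1-Lipschitz functions, and is itself 1-Lipschitz. The cosine is concave on $[0,\pi/2]$, so the inequalities of Jensen and Urysohn give
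\[
\cos(\E\psi)\ge\E h_D(\omega)\ge\cos\theta .
\]
Thus $\E\psi\le\theta$. The event in the lemma is $\{\psi\ge\Theta\}$, and concentration gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $p=e^{-(d-2)(\Theta-\theta)^2/2}$. We may assume $Tp<1$. Put $G=\epsilon\sqrt\Lambda$, so that $\epsilon=G\cos\Theta$, and take $K$, $\pi$ and $P_\mu$ from Lemma~\ref{lem:blind}. For a unit vector $\omega$, define the cap
\[
K_\omega=\{\mu\in K:\ip{\mu}{\omega}\ge\epsilon\}.
\]
Call $x$ \emph{$\omega$-blind} if $\ip{\mu}{x}\ge0$ for some $\mu\in K_\omega$. The set of such pairs $(x,\omega)$ is closed.

\emph{Choosing the direction.} Fix $x$ and apply Lemma~\ref{lem:reach} to $W=G^{-1}\{\mu\in K:\ip{\mu}{x}\ge0\}$. Its volume is at least $v_d\cos^d\theta$ by Lemma~\ref{lem:blind}(b). So $x$ is $\omega$-blind with probability at least $1-p$ over a uniform $\omega$.

Now consider a \emph{reference run}, in which the coordinator receives independent messages of law $\pi$. Its queries do not depend on $\omega$. By the union bound and Fubini's theorem, there is an $\omega$ for which all $T$ queries of the reference run are $\omega$-blind with probability at least $1-Tp$. Fix this $\omega$. As $Tp<1$, the cap $K_\omega$ is nonempty.

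\emph{The objective.} Write $h=h_{K_\omega}$, and let $f$ be the Moreau envelope of
\[
F=\max\{h,\,-2G^2/L\}.
\]
Then $f$ is convex and $L$-smooth, and $f(0)-\inf f\le2G^2/L\le\Delta$. Both $h$ and $F$ are $G$-Lipschitz, so $\norm{\nabla f}\le G$.

Suppose $x$ is $\omega$-blind, that is, $h(x)\ge0$. The minimizing point $y$ in the envelope satisfies $\norm{x-y}\le G/L$. Hence $h(y)\ge-G^2/L$, and $F=h$ near $y$. It follows that
\begin{equation}\label{eq:incap}
\nabla f(x)\in\partial h(y)\subset K_\omega,\qquad\text{and so}\qquad\norm{\nabla f(x)}\ge\epsilon .
\end{equation}

\emph{The stochastic gradient.} At an $\omega$-blind point $x$, draw $g(x)$ from $P_{\nabla f(x)}$. At all other points, let $g(x)=\nabla f(x)$. In both cases $g$ is unbiased and $\norm g^2\le G^2\le B$. At blind points, \eqref{eq:incap} gives
\[
\E\norm{g(x)}^2\le G^2=\rho\epsilon^2+\sigma^2\le\rho\norm{\nabla f(x)}^2+\sigma^2 .
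\]
Elsewhere $\E\norm{g(x)}^2=\norm{\nabla f(x)}^2$ and $\rho\ge1$. So Assumption~\ref{as:noise} holds.

\emph{The run.} At a blind point, the $n$ messages are independent with law $\pi$. We can therefore couple the actual run with the reference run until the first query that is not blind. With probability at least $1-Tp$ there is no such query, and then \eqref{eq:incap} holds at every $x_t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
If $R>R^\star$, fix $\alpha$ with $4^{-R}<\alpha<1/\Lambda$ and take the codebook in \eqref{eq:cover}. In Theorem~\ref{thm:upper}, $\gamma$ is then bounded below independently of $d$. So the number of rounds is bounded, and a message has $\frac d2\log_2(1/\alpha)+O(\log d)\le Rd$ bits for large $d$.

If $R<R^\star$, choose $\epsilon'>\epsilon$ so close to $\epsilon$ that $\Lambda'=\rho+\sigma^2/\epsilon'^2$ satisfies $4^R<\Lambda'$, $B\ge\Lambda'\epsilon'^2$ and $L\Delta\ge2\Lambda'\epsilon'^2$. Apply Theorem~\ref{thm:lower} with $\epsilon'$. We have $\theta\le\arccos(2^{-R})+o(1)$, so $\Theta-\theta$ is bounded below by a positive constant for large $d$. For a small $c>0$ and $T<e^{cd}$, the resulting instance has $\E\norm{\nabla f(\hat x)}^2\ge(1-o(1))\epsilon'^2>\epsilon^2$.
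\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forever}]
Apply Lemma~\ref{lem:blind} with $G=\sigma$, and put $r=\sigma(10dM)^{-1/d}$. Each set in part (b) has volume at least $\vol(r\B)$ and lies in a half-space through $0$. It must therefore contain a point of norm at least $r$. So the compact set $K^+=\{\mu\in K:\norm\mu\ge r\}$ meets every closed half-space through $0$, and $0\in\conv K^+$. By Carath\'eodory's theorem, there is a polytope $P\ni0$ with at most $d+1$ vertices, all in $K^+$. For $y\in\R^d$, define
\[
f_y(x)=\max_{\mu\in P}\bigl\{\ip{\mu}{x-y}-\norm\mu^2/(2L)\bigr\}.
\]
This function is convex and nonnegative, and $f_y(0)\le\sigma\norm y$. Its gradient is the Euclidean projection of $L(x-y)$ onto $P$, which is $L$-Lipschitz in $x$ and lies in $K$. Draw $g(x)$ from $P_{\nabla f_y(x)}$ at every $x$. Then Assumption~\ref{as:noise} holds, and all messages are independent with law $\pi$. The law of $\hat x$ does not depend on $y$.

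Suppose the projection of a point $z$ onto $P$ is not a vertex. It then lies in the relative interior of a face, possibly $P$ itself, with two distinct vertices $v,v'$. The residual of the projection is orthogonal to $e=(v-v')/\norm{v-v'}$, so $|\ip{z}{e}|\le\sigma$. Thus $z$ lies in one of at most $d^2$ fixed slabs of width $2\sigma$.

Draw $y\sim\mathcal N(0,s^2\M I)$ with $s=4d^2\sigma/L$, independently of $\hat x$. The point $L(\hat x-y)$ lies in one of the slabs with probability at most $d^2\sigma/(Ls)=1/4$. Also $\Pr[\norm y>2s\sqrt d]\le1/4$. Hence there is a $y$ with $\norm y\le2s\sqrt d$ for which $\nabla f_y(\hat x)$ is a vertex of $P$ with probability at least $1/2$. For this $y$, we have $f_y(0)-\inf f_y\le8d^{5/2}\sigma^2/L\le\Delta$.
\end{proof}

\section{Proofs for Exact Local Gradients}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We work in the first segment and let the gradients vanish on the others. Write $k=d'$ and $r=(m\sqrt k)^{-1/(k-1)}$. A codeword that repeats an earlier one up to sign is never selected, so we discard it. Consider the convex cones
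\[
O_i=\{g\in\R^k:\ip{c_i}{g}>0\text{ and }\ip{c_i}{g}>|\ip{c_j}{g}|\text{ for all }j\ne i\}.
\]
The cones $\pm O_i$ cover $\R^k$ up to a null set, so some $O_i$ meets the unit ball in volume at least $v_k/(2m)$. By Fubini's theorem, for some $t\in(0,1)$ the convex slice $\{g\in O_i:\norm g\le1,\ \ip{c_i}{g}=t\}$ has $(k-1)$-dimensional volume at least $v_k/(2m)$. This exceeds $v_{k-1}r^{k-1}$, because $v_k/v_{k-1}>2/\sqrt k$ for $k\ge2$.

By the isodiametric inequality, the slice contains two points $a\pm\mu$ with $\norm\mu\ge r$. Here $a\ne0$, and $\norm a^2+\norm\mu^2\le1$ by the parallelogram law. Rescale $a$, $\mu$ and $t$ by a common factor so that $\norm a=\sigma$. Then
\[
\norm\mu^2\ge\frac{r^2}{1-r^2}\,\sigma^2,
\]
which is the bound in the theorem. For all $s\in[-1,1]$, the vector $a+s\mu$ produces the message $(i,t)$, and $-a+s\mu=-(a-s\mu)$ produces $(i,-t)$.

For $y\in\{-\norm\mu^2/L,\ \norm\mu^2/L\}$, define
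\[
f(x)=\max_{|s|\le1}\bigl\{s(\ip{\mu}{x}-y)-s^2\norm\mu^2/(2L)\bigr\},\qquad f_\pm(x)=f(x)\pm\ip{a}{x}.
\]
These functions are convex. We have $\nabla f(x)=s\mu$, where $s$ is $L(\ip{\mu}{x}-y)/\norm\mu^2$ clipped to $[-1,1]$. So they are $L$-smooth, and $f$ has a minimizer. The two messages depend on neither $x$ nor $y$, and the decoded vectors cancel. The sets $\{x:|s|<1\}$ for the two values of $y$ are disjoint. For one of these values, therefore, $\norm{\nabla f(\hat x)}=\norm\mu$ with probability at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
(a) Let $f=\sum_jw_jf_j$, $\mu=\nabla f(x)$ and $\alpha=\alpha(\M C)$. From $\M A_j^2\preceq(\kappa+1)\M A_j-\kappa\M I$ we obtain the Kantorovich-type bound
\[
\sum_jw_j\norm{\M A_jx}^2\le(\kappa+1)\norm x\norm\mu-\kappa\norm x^2\le\Lambda_\kappa\norm\mu^2 .
\]
So the averaged decoded vector $\bar g$ satisfies $\norm{\bar g-\mu}^2\le\alpha\Lambda_\kappa\norm\mu^2$. Using $\kappa$-smoothness and $\norm\mu^2\ge2f(x)$,
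\[
f(x-\bar g/\kappa)\le f(x)-\frac{\norm\mu^2-\norm{\bar g-\mu}^2}{2\kappa}\le\Bigl(1-\frac{1-\alpha\Lambda_\kappa}{\kappa}\Bigr)f(x).
\]

(b) Put $\Theta=\arccos(\Lambda_\kappa^{-1/2})$ and $r=\cos\Theta$, so that $\sin\Theta=(\kappa-1)/(\kappa+1)$. For $z\in\R^d$, let
\[
W_j(z)=\{w\in\B:i(z+rw)=j\},\qquad p_j(z)=\vol W_j(z)/v_d .
\]
Each $p_j$ is continuous. Call $j$ \emph{heavy} at $z$ if $p_j(z)>1/(2M)$. Some index is heavy at every $z$.

\emph{A center whose heavy codewords can cancel.} Let $\xi(z)$ be the convex combination of the $c_j$ with weights proportional to $(p_j(z)-\frac1{2M})_+$. It is continuous in $z$. A heavy $c_j$ has nonnegative inner product with some point within distance $1$ of $z$, so $\ip{\xi(z)}{z}\ge-1$. For $D>0$, apply Brouwer's theorem to the map that sends $z\in D\B$ to the projection of $z-\xi(z)$ onto $D\B$. At a fixed point, either $\xi(z)=0$, or $\norm z=D$ and $\xi(z)$ is a negative multiple of $z$. In both cases $\norm{\xi(z)}\le1/D$.

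There are finitely many sets of codewords, and each convex hull is closed. So for large $D$, the hull of the heavy codewords at this $z$ contains $0$. By Carath\'eodory's theorem, $\sum_{j\in J}\lambda_jc_j=0$ for a nonempty set $J$ of at most $d+1$ heavy indices and some $\lambda_j>0$.

\emph{A point close to all their cells.} Apply Lemma~\ref{lem:reach} to each $W_j(z)$, $j\in J$, with $\cos\theta=(2M)^{-1/d}$. By hypothesis, each failure probability is less than $1/(2d+2)$. Also $\Pr[\ip{z}{\omega}\ge0]\ge1/2$. Hence there are a unit vector $\omega$ with $\ip{z}{\omega}\ge0$ and points $q_j\in W_j(z)$ with $\ip{q_j}{\omega}>r$ for all $j\in J$. Put $y=z+\omega$ and $g_j=z+rq_j$. Then $\norm y\ge1$, $i(g_j)=j$, and
\[
\norm{g_j-y}^2\le r^2-2r^2+1=\sin^2\Theta\le\sin^2\Theta\,\norm y^2 .
\]

\emph{The quadratics.} Let $x=2y/(\kappa+1)\ne0$, so that $\norm{g_j-y}\le\frac{\kappa-1}2\norm x$. A scaled reflection gives a symmetric matrix $\M H_j$ with $\M H_jx=g_j-y$ and operator norm at most $(\kappa-1)/2$. Then $\M A_j=\frac{\kappa+1}2\M I+\M H_j$ satisfies $\M I\preceq\M A_j\preceq\kappa\M I$ and $\M A_jx=g_j$. If some $u(g_j)=0$, use that device alone. Otherwise take weights $w_j$ proportional to $\lambda_j/u(g_j)$. In both cases $\sum_jw_jQ(\M A_jx)=0$.
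\end{proof}

\end{document}
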